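\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\let\theoremstyle\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\bsmtx}{\left[\begin{smallmatrix}}
\newcommand{\esmtx}{\end{smallmatrix}\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CL}{\mathcal{C}_L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Order Barrier for Time Gridding in Trajectory-based
Robustness Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the accuracy of time gridding for the differential
linear matrix inequality (DLMI) that bounds the deviation of an
uncertain, linearized system from a nominal trajectory. A gridding
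scheme enforces the DLMI at $N$ times and expands the storage matrix
in a scalar basis. The schemes considered are fixed before the system
is given, reproduce affine functions of time, and put no bound on the
storage matrix. There are two main results. First, every such scheme
has one of two defects. Either it reports less than the true
deviation for arbitrarily small perturbations of a time-invariant
system, whose state dimension depends on the scheme, or it exceeds
the DLMI optimum by a constant times $N^{-1/2}$ for one fixed
two-state system. Second, a forward difference scheme has error
$O(N^{-1/2})$ when the data are bounded and Lipschitz and the
integral quadratic constraints meet sign and strict feasibility
conditions. Hence the best uniform error on this class, with no limit
on the state dimension, has order exactly $N^{-1/2}$. Examples show
that two states suffice for a false bound on any grid if the basis
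reproduces quadratics, and that cubic splines with a bounded number
of grid points per knot interval fail to converge on a fixed,
non-minimal system.
\end{abstract}

\section{Introduction}

This paper determines how accurately a finite-horizon robustness
bound can be computed by time gridding. The bound is due to Seiler
and Venkataraman \cite{sv23}. They linearize a nonlinear system along
a trajectory and describe the uncertainty by integral quadratic
constraints (IQCs) \cite{megretski97}. The squared worst-case
deviation of the linearized system is then at most the optimal cost
$J^*$ of a problem with a differential linear matrix inequality
(DLMI) constraint. The usual way to approximate such a problem is to
impose the DLMI at $N$ times and to expand the storage matrix in
basis functions \cite{wu96,seiler19}. This gives a single
semidefinite program (SDP).

The algorithm in \cite{sv23} instead combines a Riccati Differential
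Equation (RDE) with the ellipsoid method, and it certifies its own
accuracy. On their robot arm example it needed about 95 seconds.
Gridding with cubic splines reached almost the same answer in about 6
seconds, but with no error estimate. This suggests improving on
\cite{sv23} by proving an error estimate for a well-chosen grid and
basis. We show how far this can be taken when the grid and basis are
chosen independently of the system, the basis reproduces affine
functions, and no bound is imposed on the storage matrix.

The first contribution is a lower bound for all such schemes
(Theorem~\ref{thm:barrier} in Section~\ref{sec:barrier}). Either the
scheme returns a false bound for an integrator with weakly coupled,
unobservable states, or it exceeds $J^*$ by at least
$1/(1600\sqrt N)$ for a fixed two-state system. The number of added
states depends on the scheme. All data are polynomial in time, so
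smoothness assumptions do not help. The key step shows that the added
states can cancel the constraint at any grid point where the basis
violates a minimum principle. The grid points that survive contain
the states of a Markov chain whose generator is differentiation. The
error $N^{-1/2}$ comes from the timing noise of this chain.

The second contribution is a matching upper bound
(Theorem~\ref{thm:upper} in Section~\ref{sec:upper}). A forward
difference scheme has error $O(N^{-1/2})$ for bounded, Lipschitz data
and any number of IQCs, under sign and strict feasibility conditions.
The constant does not depend on any dimension. Thus one half is the
optimal order for a dimension-free guarantee.
Section~\ref{sec:ex} shows that common bases fail already in low
dimension. In particular, cubic splines with two evenly spaced grid
points per knot, the ratio used in \cite{sv23}, report a cost of at
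most zero at every mesh size for a four-state realization of an
integrator.

It is well known that a sampled matrix inequality can be violated
between the samples. Conditions that hold on the whole interval are
developed in \cite{ahmadi21,xu26}, and the algorithm in
\cite{seiler19} adapts its grid and basis to the system. Our lower
bounds do not apply to those methods. The closest results come from
numerical analysis. Positivity limits standard time integrators to
first order \cite{bolley78}, and this includes direct discretizations
of RDEs \cite{dieci94}. Monotone schemes for conservation laws have
the sharp rate one half for non-smooth data
\cite{kuznetsov76,tang95}. In these works positivity or monotonicity
is a hypothesis. Here it is deduced from the requirement that the SDP
not return a false bound. We are not aware of an earlier order
barrier for gridded DLMIs. Three known ideas are used in the proofs.
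The link between minimum principles and Markov generators is
classical. Lemma~\ref{lem:clock} is modeled on the variance bound of
Aldous and Shepp \cite{aldous87}. The upper bound adapts Krylov's
method of perturbing the coefficients and then smoothing
\cite{krylov00}.

\textbf{Notation:} Time is scaled so that the horizon is $[0,1]$. The
Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the
$\mathcal{L}_2[0,1]$ norm of a signal and the induced norm of a
matrix or system. For a vector, $\|\lambda\|_1:=\sum_i|\lambda_i|$.
The lower right (corner) entry of a matrix $P$ is $P_{cc}$.

\section{Problem Formulation}

\subsection{Bound on the Worst-Case Deviation}

The linearized model of \cite{sv23} is
\begin{equation}
\label{eq:G}
\begin{split}
\dot x &= Ax+Bw, \qquad x(0)=0,\\
v &= \bar v + C_v x + D_{vw}w,\\
e &= C_e x + D_{ew}w.
\end{split}
\end{equation}
Here $x$ and $e$ are deviations from the nominal trajectory and
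$\bar v$ is the nominal input to the uncertainty. All data are
continuous in time. The loop is closed by a causal operator
$w=\Delta(v)$ that satisfies the IQCs
$\int_0^1 \bsmtx v\\ w\esmtx^\top M_i \bsmtx v\\ w\esmtx dt\ge 0$ for
$i=1,\ldots,m$.

Let $x_a:=\bsmtx x\\ 1\esmtx$ and $\xi:=\bsmtx x_a\\ w\esmtx$. Then
$\dot x_a=F\xi$, where $F:=[A_a\ \ B_a]$, $A_a:=\diag(A,0)$, and
$B_a:=\bsmtx B\\ 0\esmtx$. Both $v$ and $e$ are linear in $\xi$.
Define symmetric matrices $\Pi_i(t)$ by $\xi^\top\Pi_0\xi=|e|^2$ and
$\xi^\top\Pi_i\xi=\bsmtx v\\ w\esmtx^\top M_i\bsmtx v\\ w\esmtx$, and
set
\[
\Pi(t,\lambda):=\Pi_0(t)+\sum_{i=1}^m\lambda_i\Pi_i(t)
=\begin{bmatrix} Q & S\\ S^\top & R\end{bmatrix}.
\]
The DLMI at time $t$ is the condition
\begin{equation}
\label{eq:DLMI}
x_a^\top\dot P x_a+2x_a^\top PF\xi+\xi^\top\Pi(t,\lambda)\xi<0
\qquad\forall\,\xi\ne0,
\end{equation}
where the last entry of $x_a$ is now arbitrary. The optimal cost is
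\begin{equation}
\label{eq:Jstar}
J^*:=\inf\{P_{cc}(0):\ \lambda\ge0,\ P(1)\succeq0,\
\eqref{eq:DLMI}\text{ holds }\forall t\in[0,1]\}.
\end{equation}

Let $\Phi_i(w)$ and $\Phi(w,\lambda)$ be the integrals of
$\xi^\top\Pi_i\xi$ and $\xi^\top\Pi\xi$ along the solution of
\eqref{eq:G} with input $w$. Integrating \eqref{eq:DLMI} shows that
every feasible pair $(P,\lambda)$ satisfies
\begin{equation}
\label{eq:diss}
\Phi(w,\lambda)\le P_{cc}(0)\qquad\forall w\in\mathcal{L}_2[0,1].
\end{equation}
Hence $\|e\|^2\le J^*$ for every solution of the uncertain system.
This is Theorem~1 of \cite{sv23}.

\subsection{Gridding Schemes}

\begin{defin}
\label{def:scheme}
An $N$-point \emph{scheme} consists of a grid $\T\subset[0,1]$ with
$N$ elements and a finite-dimensional space $\V\subset C^1[0,1]$ that
contains the functions $1$ and $t$. Its cost $\hat J$ is the infimum
in \eqref{eq:Jstar} when the entries of $P$ are restricted to $\V$
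and \eqref{eq:DLMI} is imposed only for $t\in\T$.
\end{defin}

The grid need not be uniform and the dimension of $\V$ is arbitrary.
The cost $\hat J$ can lie on either side of $J^*$. It is a
\emph{false bound} if $\hat J<\|e\|^2$ for some admissible $\Delta$.
Two simple facts will be used repeatedly. The cost $\hat J$ depends
only on the values of the data on $\T$. Moreover, it is unchanged by
a constant change of the coordinates $x$.

\subsection{Open-Loop Problems}

All of the lower bounds use the simplest uncertainty model. A problem
is called \emph{open-loop} if $v$ is scalar, $\bar v=1$, $C_v=0$,
$D_{vw}=0$, and the only IQC is $M_1=\diag(1,-I)$. This corresponds
to $\|\Delta\|\le1$. The problem is specified by the system $G$ from
$w$ to $e$. Setting the last entry of $x_a$ to zero in
\eqref{eq:DLMI} gives
\begin{equation}
\label{eq:gain}
x^\top\dot Px+2x^\top P(Ax+Bw)+|e|^2-\lambda|w|^2<0
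\qquad\forall\,(x,w)\ne0,
\end{equation}
where $P$ now has the size of $A$.

If $P$ solves \eqref{eq:gain} and $\lambda'>\lambda$ then
$\diag(P,\lambda'(1-t))$ solves \eqref{eq:DLMI}. The Bounded Real
Lemma, recalled in the Appendix, therefore gives $J^*\le\|G\|^2$.
Equation~\eqref{eq:diss} with $\|w\|=1$ gives the reverse inequality.
Thus $J^*=\|G\|^2$.

The gridded cost has a similar description. Let $\hat\lambda$ be the
infimum of those $\lambda$ for which \eqref{eq:gain} holds on $\T$
for some $P$ with entries in $\V$ and $P(1)\succeq0$. Call a scheme
\emph{degenerate} if some $\rho\in\V$ satisfies $\dot\rho\le0$ on
$\T$ and $\rho(0)<0\le\rho(1)$.

\begin{lem}
\label{lem:open}
Every open-loop problem has $\hat J\le\hat\lambda$. Equality holds if
the scheme is not degenerate. If it is degenerate and
$\hat\lambda<\infty$ then $\hat J=-\infty$.
\end{lem}
\begin{proof}
The block diagonal construction above gives $\hat J\le\hat\lambda$.
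Conversely, let $(P,\lambda)$ be feasible for the scheme. The upper
left block of $P$ shows that $\lambda\ge\hat\lambda$. The function
$\rho:=P_{cc}-\lambda(1-t)$ has $\rho(1)\ge0$ and $\dot\rho<0$ on
$\T$. If the scheme is not degenerate then $\rho(0)\ge0$, so
$P_{cc}(0)\ge\hat\lambda$. If it is degenerate then any positive
multiple of the function in the definition can be added to $P_{cc}$
without losing feasibility.
\end{proof}

\section{Order Barrier}
\label{sec:barrier}

\subsection{Test Systems}

Two kinds of open-loop problems are needed. An
\emph{$\epsilon$-perturbed integrator} is a system of any dimension
with the form
\begin{equation}
\label{eq:pert}
\dot x=\big(\diag(0,-1,\ldots,-1)+E(t)\big)x+[1\ 0\ \cdots\ 0]^\top w,
\qquad e=x_1.
\end{equation}
The matrix $E$ is strictly lower triangular and polynomial in $t$.
Moreover, $E$ and all its derivatives have norm at most $\epsilon$ on
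$[0,1]$. The first equation is $\dot x_1=w$, so the other states have
no effect on $e$. The choice $\Delta=1$ gives $e(t)=t$. Hence
$J^*\ge\frac13$, and any cost $\hat J<\frac13$ is a false bound.

The second kind is built from the dynamics
\begin{equation}
\label{eq:G0}
\dot x_1=w_1,\qquad \dot x_2=x_1+t\,w_1,\qquad y:=x_2-t\,x_1.
\end{equation}
Note that $y\equiv0$ along all solutions from $x(0)=0$. Let $G_0$ be
this system with input $w_1$ and output $y$. Let $G_1$ have the same
states, the input $(w_1,w_2)$, and the output $e=(w_1,\,w_2+y)$. Then
$G_1$ is the identity map and $J^*(G_1)=1$.

\subsection{Removable Grid Points}

\begin{defin}
A point $s\in\U\subset\T$ with $s<1$ is \emph{removable} from $\U$ if
some $q\in\V$ satisfies $q(s)=0$, $\dot q(s)<0$, and $q>0$ at all
other points of $\U\cup\{1\}$.
\end{defin}

Say that $\lambda>0$ is \emph{accepted} on $\U$ if \eqref{eq:gain}
holds on $\U$ for a system of the form \eqref{eq:pert}, with some
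strictly lower triangular matrices $\{E(t)\}_{t\in\U}$, and some $P$
with entries in $\V$ and $P(1)\succ0$. No bound is placed on $E(t)$
at this stage. The next lemma shows that extra states cancel the
constraint at a removable point.

\begin{lem}
\label{lem:remove}
If $s$ is removable from $\U$ and $\lambda$ is accepted on
$\U\setminus\{s\}$ then $\lambda$ is accepted on $\U$.
\end{lem}
\begin{proof}
Let $u\in\R^K$ have all entries equal to $K^{-1/2}$, and define
$H(t):=I+(q(t)-1)uu^\top$. The first step is to show that, for large
$K$, each $t\in\U\setminus\{s\}$ has a strictly lower triangular
$Z(t)$ with
\begin{equation}
\label{eq:Z}
\dot H+H(Z-I)+(Z-I)^\top H\prec0 .
\end{equation}
Near such a point $H\succ0$. Factor $H=W^\top DW$ with $W$ unit lower
triangular and $D$ diagonal. Set $Z:=-W^{-1}\dot W$. The left side of
\eqref{eq:Z} is then $W^\top(\dot D-2D)W$. The trailing principal
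minor of $H$ of size $j$ is $b_j=1+(q-1)j/K$, and the diagonal
entries of $D$ are the ratios $b_j/b_{j-1}$. These satisfy
\[
\frac{d}{dt}\log\frac{b_j}{b_{j-1}}=\frac{\dot q}{K\,b_jb_{j-1}}
\le\frac{|\dot q|}{K\min(1,q)^2}.
\]
For large $K$ this is less than $2$ at every point of
$\U\setminus\{s\}$. This proves \eqref{eq:Z}.

Next, let $x\in\R^n$ and $P$ be the state and storage matrix that are
given on $\U\setminus\{s\}$. Set $E(s):=0$ for these $n$ states, and
let $\Omega_t(x,w)$ be the left side of \eqref{eq:gain}. Append
states $z_1,\ldots,z_n\in\R^K$ with
\[
\dot z_i=
\begin{cases}
(Z(t)-I)z_i, & t\in\U\setminus\{s\},\\
-z_i-(\mu/\eta)\,x_i\,u, & t=s,
\end{cases}
\]
where $\mu,\eta>0$. This keeps the form \eqref{eq:pert}. Use the
storage function
\[
x^\top Px+\sum_{i=1}^n\big(2\eta\,x_i\,u^\top z_i+z_i^\top Hz_i\big).
\]
Its coefficients lie in $\V$. Let $\eta\to0$ with $\mu$ fixed. The
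storage function at $t=1$ has a positive definite limit because
$q(1)>0$. For $t\in\U\setminus\{s\}$, the left side of
\eqref{eq:gain} tends to the direct sum of $\Omega_t$ and $n$ copies
of \eqref{eq:Z}. This is negative definite. At $t=s$ we have
$H(s)u=0$, so no term of order $1/\eta$ appears. The limit there is
\[
\Omega_s(x,w)-2\mu|x|^2
+\sum_{i=1}^n z_i^\top\big(\dot q(s)uu^\top-2(I-uu^\top)\big)z_i .
\]
This is negative definite for large $\mu$, because $\dot q(s)<0$ and
$\Omega_s(0,w)=-\lambda w^2$. Fix such a $\mu$ and then take $\eta$
small.
\end{proof}

Start with $\T$ and delete removable points one at a time, in any
order, until none is left. Call the resulting set $\U_*$ the
\emph{core}, and define
\[
\tau_*:=1-\min(\U_*\cup\{1\}).
\]

\subsection{Markov Structure of the Core}

\begin{lem}
\label{lem:markov}
There is a set $\Theta\subset\U_*\cup\{1\}$ that contains $1-\tau_*$
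and $1$, and there are rates $\Lambda(t,t')\ge0$, such that
\begin{equation}
\label{eq:gen}
\dot p(t)=\sum_{t'\in\Theta}\Lambda(t,t')\big(p(t')-p(t)\big)
\qquad\forall p\in\V,\ \forall t\in\Theta':=\Theta\setminus\{1\}.
\end{equation}
\end{lem}
\begin{proof}
Each $t\in\U_*\cup\{1\}$ defines a functional $p\mapsto p(t)$ on
$\V$. Let $\Theta$ index the vertices of the convex hull of these
functionals. The space $\V$ contains the identity function. Hence the
functionals are distinct, and the smallest and largest times are
vertices.

Suppose no rates exist for some $t\in\Theta'$. By Farkas' lemma there
is $p\in\V$ with $\dot p(t)<0$ and $p\ge p(t)$ on $\Theta$. The last
inequality extends to $\U_*\cup\{1\}$ by convexity. Since $t$ is a
vertex, some $p_1\in\V$ has its unique minimum over $\U_*\cup\{1\}$
at $t$. For small $\eta>0$, the function
$q:=p-p(t)+\eta(p_1-p_1(t))$ shows that $t$ is removable from $\U_*$.
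This is a contradiction.
\end{proof}

Equation~\eqref{eq:gen} says that the scheme cannot distinguish time
from a Markov chain with unit drift. A chain with finitely many
states cannot keep exact time, and the output $y$ in \eqref{eq:G0}
measures its error.

\begin{lem}
\label{lem:clock}
Assume $\tau_*>0$. Let $P$ have entries in $\V$ and $P(1)\succeq0$.
If \eqref{eq:gain} holds on $\Theta'$ for $G_0$ then
$\lambda\ge10^{-4}\tau_*^4/N$.
\end{lem}
\begin{proof}
Substitute $t=1-\tau_*+\tau_*\tilde t$, $x_1=\tau_*\tilde x_1$, and
$x_2-(1-\tau_*)x_1=\tau_*^2\tilde x_2$. This preserves the dynamics
\eqref{eq:G0} and gives $y=\tau_*^2\tilde y$. Dividing the storage
function by $\tau_*^5$ replaces $\lambda$ by $\lambda/\tau_*^4$. The
form of \eqref{eq:gen} is also preserved. Hence we may assume
$\tau_*=1$, so that $0\in\Theta$.

The first step is a lower bound on $P$. By \eqref{eq:gen}, if
$p\in\V$ attains its minimum over $\Theta$ at $t\in\Theta'$ then
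$\dot p(t)\ge0$. Taking $x=(0,1)$ and $w_1=0$ in \eqref{eq:gain}
gives $\dot P_{22}+1<0$ on $\Theta'$. Thus $P_{22}-(1-t)$ has its
minimum at $t=1$, and so $P_{22}\ge1-t$ on $\Theta$. Define
\[
f(t,a):=\bsmtx1\\ a\esmtx^\top P(t)\bsmtx1\\ a\esmtx,
\qquad g(a):=\min_{t\in\Theta'}\frac{f(t,a)}{1-t}.
\]
The function $g$ is the lower envelope of at most $N$ parabolas, each
with second derivative at least $2$. Distinct parabolas meet at most
twice. Hence the envelope has at most $2N-1$ pieces \cite{sharir95}.

Let $a$ be interior to a piece with minimizer $t$. The function
$t'\mapsto f(t',a)-g(a)(1-t')$ lies in $\V$, is non-negative on
$\Theta$, and vanishes at $t$. Therefore $\partial_tf(t,a)\ge-g(a)$.
Taking $x=(1,a)$ and $w_1=0$ in \eqref{eq:gain} gives
$\partial_tf+\partial_af+(a-t)^2<0$. Together these yield
\begin{equation}
\label{eq:env}
(1-t)\,g'(a)<g(a)-(a-t)^2 .
\end{equation}
If $g$ were negative somewhere then it would decrease from that point
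on. This is impossible because $g(a)\to\infty$ as $a\to\infty$. Thus
$g\ge0$, and $P\succeq0$ on $\Theta$.

We claim that
\begin{equation}
\label{eq:glow}
g(a_0)\ge\frac1{544N}\qquad\forall a_0\le\tfrac12 .
\end{equation}
Suppose this fails at some $a_0$. Equation~\eqref{eq:env} gives
$g'\le8g$ whenever $a\le\frac34$ and $g(a)\le\frac1{64}$. Indeed,
either $1-t\ge\frac18$ or the right side of \eqref{eq:env} is
negative. By Gr\"onwall's inequality, $g\le8g(a_0)<\frac1{64}$ on
$[a_0,a_0+\frac14]$. Hence $g'\le64g(a_0)$ on this interval. Let
$\ell_j$ be the lengths of the pieces within the interval. Since
$g''\ge2$ on each piece, the increment of $g$ across piece $j$ is at
most $64g(a_0)\ell_j-\ell_j^2$. Summing and applying Cauchy--Schwarz
gives
\[
0\le g(a_0+\tfrac14)\le17g(a_0)-\sum_j\ell_j^2
\le17g(a_0)-\frac1{32N}<0 .
\]
This contradiction proves \eqref{eq:glow}.

The second step shows that this stored energy can be reached from
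$x=0$. Let $\theta_s$ be the continuous-time Markov chain on $\Theta$
with rates $\Lambda$, started at $0$ and absorbed at $1$. Run
\eqref{eq:G0} with $w_1=1$ and with $\theta_s$ in place of $t$:
\[
x_1(s)=s,\qquad x_2(s)=\int_0^s(r+\theta_r)\,dr .
\]
Let $\sigma$ be the smaller of $\frac15$ and the absorption time. By
\eqref{eq:gen} and \eqref{eq:gain}, the drift of
$x^\top P(\theta_s)x$ is at most $\lambda$ before absorption.
Dynkin's formula gives
\begin{equation}
\label{eq:dynkin}
\mathbb{E}\big[x(\sigma)^\top P(\theta_\sigma)x(\sigma)\big]\le\lambda/5 .
\end{equation}
The chain is non-negative and has drift $1$ before absorption, by
\eqref{eq:gen} with $p(t)=t$. By optional stopping, it reaches
$[\frac25,1]$ by time $\frac15$ with probability at most $\frac12$.
On the complementary event, $x_1(\sigma)=\frac15$,
$1-\theta_\sigma\ge\frac35$, and
$x_2(\sigma)/x_1(\sigma)\le\frac1{10}+\frac25=\frac12$. Combine
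\eqref{eq:glow}, \eqref{eq:dynkin}, and $P\succeq0$ to obtain
\[
\frac\lambda5\ge\frac12\cdot\frac1{25}\cdot\frac35\cdot\frac1{544N}.
\]
Hence $\lambda\ge3/(27200N)>10^{-4}/N$.
\end{proof}

\subsection{Lower Bound on the Error}

A short core leads to a false bound and a long core leads to
conservatism. This is the main result.

\begin{thm}
\label{thm:barrier}
For every $N$-point scheme and every $\tau\in(0,1]$, at least one of
the following holds:
\begin{enumerate}
\item For every $\epsilon>0$ there is an $\epsilon$-perturbed
integrator with $\hat J<4\tau^2$. Its dimension does not depend on
$\epsilon$.
\item $\displaystyle \hat J(G_1)\ge J^*(G_1)+\frac{\tau^2}{100\sqrt N}$.
\end{enumerate}
Moreover, Statement 1 holds whenever $\V$ contains $t^2$.
\end{thm}
\begin{proof}
For the scalar integrator, $P=2(1-t)+\eta$ satisfies \eqref{eq:gain}
at $t$ exactly when $P(t)^2<\lambda$. In particular
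$\hat\lambda<\infty$, so Statement 1 holds for degenerate schemes by
Lemma~\ref{lem:open}. Assume the scheme is not degenerate.

Suppose $\tau_*<\tau$ and choose $\lambda\in(4\tau_*^2,4\tau^2)$. The
function $P$ above, with small $\eta>0$, shows that $\lambda$ is
accepted on $\U_*$. Restore the deleted points in reverse order. By
Lemma~\ref{lem:remove}, $\lambda$ is accepted on $\T$. Interpolate
the matrices $\{E(t)\}_{t\in\T}$ by a strictly lower triangular
polynomial. Then replace each state $x_i$ by $\kappa^{i-1}x_i$. This
multiplies $E_{ij}$ by $\kappa^{i-j}$ and changes nothing else in
\eqref{eq:pert}. For small $\kappa>0$ the result is an
$\epsilon$-perturbed integrator. It has $\hat J\le\lambda$ by
Lemma~\ref{lem:open}, which gives Statement 1.

Next, suppose $\tau_*\ge\tau$. Let $(P,\lambda)$ be any pair in the
definition of $\hat\lambda$ for $G_1$. The coefficient of $w_2^2$ in
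\eqref{eq:gain} shows that $\lambda>1$. Set $w_2=y/(\lambda-1)$, so
that
\[
|e|^2-\lambda|w|^2=\frac{\lambda}{\lambda-1}\,y^2-(\lambda-1)w_1^2 .
\]
Thus $\frac{\lambda-1}{\lambda}P$ satisfies \eqref{eq:gain} for $G_0$
with the multiplier $(\lambda-1)^2/\lambda$. Lemma~\ref{lem:clock}
gives $(\lambda-1)^2\ge10^{-4}\tau^4/N$. Statement 2 follows from
Lemma~\ref{lem:open}.

Finally, assume $t^2\in\V$ and let $s\in\U$ with $s<1$. Choose $s'$
strictly between $s$ and the next point of $\U\cup\{1\}$. Then
$q=(t-s)(t-s')$ shows that $s$ is removable. Hence $\tau_*=0$.
\end{proof}

Take $\tau=\frac14$. Statement 1 then gives a false bound, since
$\frac14<\frac13$. A scheme that avoids this must exceed $J^*(G_1)$
by at least $1/(1600\sqrt N)$. The error is not caused by a lack of
samples of the data. The systems in the theorem realize only two
input/output maps: an integrator and the identity.

\section{A Scheme of Optimal Order}
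\label{sec:upper}

\subsection{Problem Class}

This section returns to the general model \eqref{eq:G}, with feedback
and several IQCs.

\begin{defin}
For $L\ge1$, the class $\CL$ contains the problems of all dimensions
that satisfy:
\begin{enumerate}
\item The matrices $F,\Pi_0,\ldots,\Pi_m$ have norms and Lipschitz
constants at most $L$.
\item For $i=1,\ldots,m$, the block of $M_i$ that is quadratic in $v$
is positive semidefinite, and $\Phi_i(0)\ge1/L$.
\item There is $\lambda^0\ge0$ with $\|\lambda^0\|_1\le L$ such that
$\sum_{i=1}^m\lambda_i^0\Phi_i(w)\le L-\|w\|^2/L$ for all $w$.
\end{enumerate}
\end{defin}

Condition 2 says that $\Delta=0$ satisfies each IQC, with a margin on
the nominal trajectory. It implies, for all $\lambda\ge0$,
\begin{equation}
\label{eq:slater}
Q(t,\lambda)\succeq0,\qquad \Phi(0,\lambda)\ge\|\lambda\|_1/L .
\end{equation}
For norm-bounded blocks, Condition 3 is a scaled small gain condition
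with a margin. Open-loop problems satisfy Conditions 2 and 3 because
$\Phi_1(w)=1-\|w\|^2$.

\subsection{Forward Differences}

Let $h:=1/N$ and $t_k:=kh$. The \emph{forward difference scheme} has
the grid $\{t_0,\ldots,t_{N-1}\}$. Its space $\V$ consists of the
$C^1$ piecewise cubics with knots $t_k$ that satisfy
$\dot p(t_k)=(p(t_{k+1})-p(t_k))/h$ for $k<N$. This is a scheme in
the sense of Definition~\ref{def:scheme}. The SDP simply has the free
variables $P_k:=P(t_k)$, with $\dot P(t_k)=(P_{k+1}-P_k)/h$ and
$P_N\succeq0$.

\begin{thm}
\label{thm:upper}
There are constants $c$ and $N_0$, depending only on $L$, such that
the forward difference scheme satisfies
\[
J^*-\frac cN\le\hat J\le J^*+\frac c{\sqrt N}
\]
for all problems in $\CL$ and all $N\ge N_0$.
\end{thm}
\begin{proof}
Throughout, $c$ denotes constants that depend only on $L$, and $N$ is
sufficiently large. We have $\Phi_0(w)\le c(1+\|w\|^2)$. By Condition
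3, a bounded multiple $\lambda$ of $\lambda^0$ gives
$\Phi(w,\lambda)\le c$ for all $w$. Lemma~\ref{lem:slack} in the
Appendix then gives $J^*\le c$.

\emph{Upper bound.} Set $\ell:=\sqrt h$, $r:=1-\ell$, and
$\delta:=K\ell$, where $K$ is chosen below. By \eqref{eq:diss} there
is $\lambda\ge0$ with $\Phi(w,\lambda)\le J^*+\delta$ for all $w$.
For $\delta\le1$, \eqref{eq:slater} gives $\|\lambda\|_1\le c$. Let
$(Y,\lambda')$ be given by Lemma~\ref{lem:slack} with $J=J^*$. Let
$\phi$ and $\psi$ be the probability densities in
Lemma~\ref{lem:kernel} with $\eta=rh$. Define
$P_k:=\int Y(rt_k+s)\phi(s)\,ds$. Then
\[
\frac{P_{k+1}-P_k}h=r\int\dot Y(rt_k+s)\psi(s)\,ds .
\]
The arguments $rt_k+s$ lie in $[0,1]$ and within $2\ell$ of $t_k$.
Below, $Y$ and $F$ are evaluated there unless another argument is
shown. Bound $\dot Y$ using \eqref{eq:slack}. The left side of
\eqref{eq:DLMI} at $t_k$, with multiplier $\lambda'$, is at most
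\begin{align*}
&\int\Big(2x_a^\top Y\big(\phi F(t_k)-r\psi F\big)\xi
 -r\delta\psi|Yx_a|^2\Big)ds+(c\ell-r\delta)|\xi|^2\\
&\qquad\le\left(\frac1{r\delta}\int_0^{\ell+\eta}
\frac{\|\phi F(t_k)-r\psi F\|^2}{\psi}\,ds+c\ell-r\delta\right)|\xi|^2 .
\end{align*}
The norm in the integrand is at most $L|\phi-\psi|+3L\ell\psi$. By
Lemma~\ref{lem:kernel}, the integral is at most
$c(h^2/\ell^2+\ell^2)=2c\ell^2$. Hence the coefficient of $|\xi|^2$
is at most $(c/K+c-K/2)\ell$, with $c$ independent of $K$. Fix $K$ so
that this is negative.

The constraint $P_N\succeq0$ holds because $Y\succeq0$. Finally, take
$x_a=\bsmtx0\\ 1\esmtx$ and $w=0$ in \eqref{eq:slack}. Since $F\xi=0$
and $Q\succeq0$, this gives $\dot Y_{cc}\le0$. Thus
$\hat J\le(P_0)_{cc}\le Y_{cc}(0)\le J^*+c\delta$.

\emph{Lower bound.} Let $(P,\lambda)$ be feasible for the scheme with
cost $J$. It suffices to treat the case $J\le J^*$. Fix an input $w$
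and let $w_k$ be its average on $[t_k,t_{k+1}]$. Start from
$z_{-1}:=\bsmtx0\\ 1\esmtx$ and $\Sigma_{-1}:=0$, and solve
\begin{align*}
d_k&:=z_k-z_{k-1}=hF(t_k)\xi_k,\qquad \xi_k:=\bsmtx z_k\\ w_k\esmtx,\\
\Sigma_k&=\Sigma_{k-1}+d_kd_k^\top
 +h\big(A_a(t_k)\Sigma_k+\Sigma_kA_a(t_k)^\top\big).
\end{align*}
The second line is a Lyapunov equation for the matrix
$hA_a(t_k)-\frac12I$, which is Hurwitz when $hL<\frac12$. Hence
$\Sigma_k\succeq0$. Let $X_k:=z_kz_k^\top+\Sigma_k$. Take the trace
of the DLMI at $t_k$ against
$h(\xi_k\xi_k^\top+\diag(\Sigma_k,0))$. Use $Q\succeq0$ and the
identity
$2z_k^\top P_kd_k-d_k^\top P_kd_k=z_k^\top P_kz_k-z_{k-1}^\top P_kz_{k-1}$
to obtain
\[
\tr(P_{k+1}X_k)-\tr(P_kX_{k-1})+h\,\xi_k^\top\Pi(t_k,\lambda)\xi_k\le0 .
\]
Summing over $k$ gives $h\sum_k\xi_k^\top\Pi(t_k,\lambda)\xi_k\le J$.

It remains to compare this sum with $\Phi(w,\lambda)$. The exact
values $x_a(t_{k+1})$ satisfy the recursion for $z_k$ up to a
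residual of size $ch\int_{t_k}^{t_{k+1}}(|\xi|+|\dot x_a|)\,dt$. The
discrete Gr\"onwall inequality gives
$|z_k-x_a(t_{k+1})|\le ch(1+\|w\|)$. Also
$\|\dot x_a\|\le c(1+\|w\|)$. Thus the step function with values
$z_k$ is within $ch(1+\|w\|)$ of $x_a$ in $\mathcal{L}_2$. On each
interval, replace $x_a$ by $z_k$ and $\Pi(t,\lambda)$ by
$\Pi(t_k,\lambda)$. Replacing $w$ by $w_k$ can then only increase the
integral, because the DLMI forces $R(t_k,\lambda)\prec0$. Therefore
\[
\Phi(w,\lambda)\le J+ch(1+\|\lambda\|_1)(1+\|w\|^2)\qquad\forall w .
\]
The case $w=0$ and \eqref{eq:slater} give $\|\lambda\|_1\le c$.
Lemma~\ref{lem:slack} with $\delta=ch$ now gives $J^*\le J+ch$.
\end{proof}

\begin{cor}
\label{cor:minimax}
Let $L\ge4$, and let $c$ and $N_0$ be as in Theorem~\ref{thm:upper}.
For all $N\ge N_0$,
\[
\frac1{1600\sqrt N}\ \le\
\inf_{N\text{-point schemes}}\ \sup_{\CL}\ |\hat J-J^*|
\ \le\ \frac c{\sqrt N}.
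\]
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The class $\mathcal{C}_4$
contains $G_1$ and all $\epsilon$-perturbed integrators with
$\epsilon\le1$. Apply Theorem~\ref{thm:barrier} with $\tau=\frac14$.
Under Statement 1 the error exceeds $\frac13-\frac14$. Under
Statement 2 it is at least $1/(1600\sqrt N)$.
\end{proof}

\section{Examples}
\label{sec:ex}

The construction in Lemma~\ref{lem:remove} can add many states. This
section gives small open-loop examples for the bases used in
practice.

\subsection{Bases That Reproduce Quadratics}

Fix $a>0$ and consider
\begin{equation}
\label{eq:two}
\dot x_1=ax_1+w,\qquad
\dot x_2=-x_2+f_1(t)x_1+f_2(t)w,\qquad e=x_1 .
\end{equation}
For $\Delta=1$ we have
$\|e\|\ge\int_0^1x_1\,dt=(\exp(a)-1-a)/a^2$, whatever $f_1$ and $f_2$
are.

\begin{thm}
\label{thm:two}
For every scheme with $t^2\in\V$ there are polynomials $f_1$ and
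$f_2$, with arbitrarily small coefficients, such that \eqref{eq:two}
has $\hat J\le2/a^2$.
\end{thm}
\begin{proof}
For $\eta>0$ define $q:=(1-t)^2+2\eta^2$, $b:=1-t-\eta$, and
$\varphi:=b/q$. Let $z:=x_2+\varphi x_1$ and $r:=(1-2b^2/q)/a$. Use
the storage function
\[
\tfrac1a\big(x_1^2+4b\,x_1x_2+2q\,x_2^2\big)=r\,x_1^2+\tfrac{2q}a z^2 .
\]
Its coefficients are quadratic in $t$. It is non-negative at $t=1$
because $r(1)=0$. Choose polynomials with
$f_1=-\dot\varphi-(a+1)\varphi$ and $f_2=-\varphi$ on $\T$. Then
$\dot z=-z$ on $\T$, and the left side of \eqref{eq:gain} is
\[
\tfrac2a(\dot q-2q)z^2+(\dot r+2ar+1)x_1^2+2r\,x_1w-\lambda w^2 .
\]
The coefficient of $z^2$ is negative. Take $\lambda=2/a^2$ and let
$\eta\to0$. At each grid point $t<1$ we have $r\to-1/a$ and
$\dot r\to0$. The terms in $(x_1,w)$ tend to
$-(x_1+w/a)^2-w^2/a^2$. At $t=1$ we have $r=0$ and
$\dot r=-2/(a\eta)$. Thus \eqref{eq:gain} holds on $\T$ for small
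$\eta$, and Lemma~\ref{lem:open} applies. Rescaling $x_2$ makes $f_1$
and $f_2$ as small as desired.
\end{proof}

For $a=5$ the SDP reports a deviation below $0.29$, while the true
deviation exceeds $5.6$. Such a system exists for every grid.

\subsection{Cubic Splines}

The system in Theorem~\ref{thm:two} depends on the grid. For splines,
one system is enough for all mesh sizes. Fix $n\ge1$ and consider
\begin{equation}
\label{eq:moment}
\dot x_0=w,\qquad \dot x_j=jx_{j-1}+t^jw\quad(j=1,\ldots,n),
\qquad e=x_0 .
\end{equation}
This is a realization of the integrator, so $\|e\|^2=\frac13$ for
$\Delta=1$.

\begin{thm}
\label{thm:spline}
Let $\V$ be the space of $C^2$ cubic splines with knots
$0=s_0<\cdots<s_K=1$. Assume each interval $(s_{k-1},s_k]$ contains
at most $n$ points of $\T\cup\{1\}$. Then \eqref{eq:moment} has
$\hat J\le0$.
\end{thm}
\begin{proof}
Fix $\lambda>0$. There is a $C^2$ spline $r$ of degree at most $2n+3$
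with $r=\sqrt\lambda/2$ and $\dot r=-2$ on $\T\cup\{0,1\}$. It is
built from left to right by Hermite interpolation. Each interval has
three conditions at its left end and at most $2n$ others. The spline
$r$ is a polynomial of degree at most $2n+3$ plus a combination of
the functions $t^i(t-s_k)_+^3$ with $i\le2n$. Hence
$r=\nu^\top P\nu$, where $\nu:=[1\ t\ \cdots\ t^n]^\top$ and $P$ is
symmetric with entries in $\V$.

Define $y_j:=x_j-tx_{j-1}$ for $j=1,\ldots,n$. On the subspace $y=0$
we have $x=x_0\nu$ and $Ax+Bw=x_0\dot\nu+w\nu$. At each grid point,
the left side of \eqref{eq:gain} restricts on this subspace to
\[
(\dot r+1)x_0^2+2r\,x_0w-\lambda w^2
=-x_0^2+\sqrt\lambda\,x_0w-\lambda w^2 .
\]
This is negative definite. Likewise, $P(1)$ is positive definite on
$y=0$.

The dynamics give $\dot y_1=0$ and $\dot y_j=(j-1)y_{j-1}$ for
$j\ge2$, for all $(x,w)$. Let $V_0:=(2-t)\sum_j\eta^{2j}y_j^2$. Its
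coefficients, as a form in $x$, are cubic in $t$. It is positive
definite in $y$. For small $\eta>0$ its derivative along
\eqref{eq:moment} is a negative definite form in $y$ alone. By
Finsler's lemma \cite{boyd94}, $x^\top Px+\mu V_0$ satisfies
\eqref{eq:gain} on $\T$ and is positive at $t=1$ when $\mu$ is large.
Hence $\hat J\le\lambda$ for every $\lambda>0$.
\end{proof}

The comparison in \cite{sv23} used 10 knots and 20 grid points, both
evenly spaced. At this ratio each knot interval contains at most
three grid points, for any number of knots. Thus
Theorem~\ref{thm:spline} applies with four states. Not-a-knot end
conditions merge two intervals at each end, and six states then
suffice for five or more knots. In \cite{sv23} the SDP multiplier is
checked afterward with the RDE. This check rejects any
$\lambda<\|G\|^2$. It would therefore expose the multipliers
constructed here, but it would not supply a finite bound.

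The examples in this paper are non-minimal realizations. For a fixed
scheme, however, each false bound rests on finitely many strict
inequalities. It persists under all sufficiently small changes of the
state matrices. The size of the permitted change depends on the
scheme.

\section{Conclusions}

This paper identified the best dimension-free accuracy of time
gridding for the trajectory-based DLMI. The result covers grids and
scalar bases that are fixed in advance and reproduce affine
functions, with no bound on the storage matrix. On the class $\CL$
with $L\ge4$, the optimal error has order $N^{-1/2}$ and forward
differences attain it. Bases that reproduce quadratics give a false
bound for some two-state system on every grid. A uniform guarantee of
higher order must therefore come from outside this family of schemes,
for example from the RDE or from conditions that hold between the
grid points. Two questions remain open. One is the optimal order when
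the state dimension is fixed. The other is whether spline gridding
converges for each fixed minimal system.

\appendix[Lemmas for the Upper Bound]

The following form of the Bounded Real Lemma is Theorem~1 of
\cite{seiler19}. Consider a linear time-varying system and an
integral quadratic cost, with continuous data and a negative definite
input weight. Three statements are equivalent: (i) the cost from zero
initial state is at most $-\epsilon$ times the squared input norm,
for some $\epsilon>0$; (ii) the associated RDE with $Y(1)=0$ has a
solution on $[0,1]$; (iii) the associated strict Riccati inequality
has a solution with $P(1)\succeq0$. The first lemma uses this result
to produce a storage function with slack.

\begin{lem}
\label{lem:slack}
Given $L$ and $\bar\lambda$, there are $c,\delta_0>0$ with the
following property. Consider a problem in $\CL$, a multiplier
$\lambda\ge0$ with $\|\lambda\|_1\le\bar\lambda$, and
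$\delta\in(0,\delta_0]$. Assume
\[
\Phi(w,\lambda)\le J+\delta(1+\|w\|^2)\qquad\forall w .
\]
Then there are $\lambda'\ge0$ with $\|\lambda'\|_1\le\bar\lambda+L$
and a $C^1$ function $Y\succeq0$ such that $Y_{cc}(0)\le J+c\delta$
and
\begin{equation}
\label{eq:slack}
x_a^\top\dot Yx_a+2x_a^\top YF\xi+\xi^\top\Pi(t,\lambda')\xi
\le-\delta|Yx_a|^2-\delta|\xi|^2\qquad\forall\,t,\xi .
\end{equation}
In particular, $J^*\le J+c\delta$.
\end{lem}
\begin{proof}
Set $\lambda':=\lambda+\kappa\delta\lambda^0$, where $\kappa$ is
chosen below and $\kappa\delta_0\le1$. Add an input $u$ to the
dynamics, $\dot x_a=F\xi+\delta u$ with $x_a(0)=\bsmtx0\\ 1\esmtx$,
and define
\[
\Psi(w,u):=\int_0^1\Big(\xi^\top\Pi(t,\lambda')\xi
+\delta|\xi|^2-\delta|u|^2\Big)dt .
\]
The input $u$ changes the state by at most $c\delta\|u\|$ at each
time. For small $\delta_0$ this gives
\begin{align*}
\Psi&\le\Phi(w,\lambda')+c\delta\|u\|(1+\|w\|)+c\delta^2\|u\|^2
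+c\delta(1+\|w\|^2)-\delta\|u\|^2\\
&\le\Phi(w,\lambda')+c_1\delta(1+\|w\|^2)-\tfrac\delta2\|u\|^2,
\end{align*}
where $c_1$ does not depend on $\kappa$. Choose $\kappa:=L(c_1+2)$.
Condition 3 and the hypothesis yield
\[
\Psi(w,u)\le J+c\delta-\tfrac\delta2\big(\|w\|^2+\|u\|^2\big).
\]
Scale $(w,u)$ by a factor that tends to infinity. This shows that the
cost from zero initial state is at most
$-\frac\delta2(\|w\|^2+\|u\|^2)$. Inputs supported on short intervals
then show that the input weight is negative definite at every time.
Hence the RDE for $\Psi$ has a solution $Y$ on $[0,1]$ with $Y(1)=0$.

Completing the square shows that $x_a^\top Y(t)x_a$ is the maximal
cost-to-go. Thus $Y_{cc}(0)\le J+c\delta$. Zero inputs give a
non-negative cost because $Q\succeq0$, and so $Y\succeq0$. The same
completion of squares gives, for all $\xi$ and $u$,
\[
x_a^\top\dot Yx_a+2x_a^\top Y(F\xi+\delta u)
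+\xi^\top\Pi(t,\lambda')\xi+\delta|\xi|^2-\delta|u|^2\le0 .
\]
The choice $u=Yx_a$ gives \eqref{eq:slack}. Hence $(Y,\lambda')$ is
feasible in \eqref{eq:Jstar}.
\end{proof}

\begin{lem}
\label{lem:kernel}
Let $0<\eta\le\ell/8$. Let $\phi(s):=30s^2(\ell-s)^2/\ell^5$ on
$[0,\ell]$ and $\phi:=0$ elsewhere. Define
$\psi(s):=\frac1\eta\int_0^\eta\phi(s-\sigma)\,d\sigma$. Then $\phi$
and $\psi$ are probability densities, $\psi>0$ on $(0,\ell+\eta)$,
and
\[
\int_0^{\ell+\eta}\frac{(\phi-\psi)^2}{\psi}\,ds
\le c\,\frac{\eta^2}{\ell^2}
\]
for an absolute constant $c$.
\end{lem}
\begin{proof}
The first two claims are immediate. It suffices to bound the
integrand by $c\eta^2/\ell^3$. On $(0,2\eta]$, both densities are at
most $cs^2/\ell^3$, while
$\psi(s)\ge\frac1\eta\int_{s/2}^s\phi\ge s^3/(c\eta\ell^3)$. Hence
the integrand is at most $c\eta s/\ell^3$. On $[2\eta,\ell-\eta]$,
every $\sigma\in[0,\eta]$ satisfies $\phi(s-\sigma)\ge\phi(s)/4$ and
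$|\phi'(s-\sigma)|\le120s(\ell-s)/\ell^4$. Thus $\psi\ge\phi/4$ and
$|\phi-\psi|\le120\eta s(\ell-s)/\ell^4$, which gives the bound. On
$[\ell-\eta,\ell+\eta)$ we have $0\le\phi\le\psi\le c\eta^2/\ell^3$,
and the integrand is at most $\psi$.
\end{proof}

\end{document}
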